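\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lin}{\Lambda_{\mathrm{in}}}

\title{AXIL Amplification: Sharp Extrapolation Bounds\\ for Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the predictions of a squared-error gradient boosting machine (GBM) can lie outside the range of its training targets. Once the trees are fixed, this is governed by the $\ell_1$ norm of the prediction's AXIL weights, the exact instance attributions of Geertsema and Lu. The norm equals one for a regression tree or a Random Forest. For full-batch GBMs on $N$ instances we find its supremum over all tree sequences, at every learning rate $\lambda\in(0,1]$. At a training instance the supremum is $\sqrt N+1+O(N^{-1/2})$. At a new instance it is $(N/4)^{N/2}$, up to a factor polynomial in $N$. Stumps suffice in both cases. With $T$ trees and $N$ unrestricted, the supremum is exactly $(1+\lambda)^T+(1-\lambda)^T-1$. Large weights also arise under ordinary greedy training. Once $\lambda T$ exceeds a constant multiple of $\log^4N$, the largest prediction that greedy stumps can produce from targets in $[-1,1]$ is $\min\{\lambda TN,N^N\}^{1/2+o(1)}$, and no choice of trees gives a larger exponent.
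\end{abstract}

\section{Introduction}

An explanation that expresses a prediction as a weighted sum of training targets invites us to read the prediction as an average. For gradient boosting machines (GBMs) with squared-error loss, \citet{axil} provide such an explanation. With the trees held fixed, the prediction at a query $x$ is
\begin{equation}
f_T(x)=k_1y_1+\dots+k_Ny_N,\qquad k_1+\dots+k_N=1,
\end{equation}
and the \emph{AXIL weights} $k$ can be computed by one backward pass through the $T$ trees. They note that some weights may be negative. We ask how far from an average the prediction can then be: \emph{how large can AXIL weights get?}

The relevant measure of size is the \emph{amplification factor}
\begin{equation}\label{eq:amp}
\|k\|_1=\max_{y\in[-1,1]^N}f_T(x)\qquad\text{(trees fixed)}.
\end{equation}
Errors of at most $\varepsilon$ in each target can move the prediction by $\varepsilon\|k\|_1$ and no more. The negative weights total $-(\|k\|_1-1)/2$, so the same number measures how much of an explanation consists of terms that cancel.

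Simple models are easy to treat. Trees and Random Forests have non-negative weights, so $\|k\|_1=1$. For least squares with hat matrix $P$, the matrix $2P-I$ is orthogonal, so every row of $P$ has $\ell_1$ norm at most $(\sqrt N+1)/2$.

For a GBM the weights depend on an arbitrarily long product of non-commuting operators. At a training instance, monotonicity of the training error gives a bound of about $\sqrt N$. We show that boosting comes within $O(N^{-1/2})$ of that bound, so it can amplify about twice as much as any least-squares fit. At a new instance the training error gives no bound independent of $T$. We show that the worst case there is
\begin{equation}\label{eq:main}
(N/4)^{N/2+O(1)}.
\end{equation}
The upper bound holds whatever the number of trees, their depth, the features and the splitting rule. The lower bound holds for every $N$ and every learning rate $\lambda\in(0,1]$, so shrinkage alone does not reduce it.

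The proofs start from the backward pass. We read it as a sequence of relaxed projections, in which each tree asks for total weight one on the query's leaf and total weight zero on every other leaf. At a training instance these demands are always compatible. At a new instance they need not be, and the weights can be driven far from the origin.

We make four contributions: (i)~the worst in-sample amplification, to within $O(N^{-1/2})$ (Theorem~\ref{thm:in}); (ii)~the worst out-of-sample amplification, to within a polynomial factor, which is our main result (Theorem~\ref{thm:out}); (iii)~the exact worst case for a given number of trees (Theorem~\ref{thm:T}); and (iv)~training sets on which greedy stumps nearly attain the upper bounds in $N$ and $T$ jointly (Theorem~\ref{thm:greedy}, Corollary~\ref{cor:exponent}). Table~\ref{tab:summary} collects the results.

\section{Related work}

The question comes from the study of boosting as a smoother. The tools come from the study of iterated projections and of ill-conditioned binary matrices.

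\subsection{Boosting as a linear smoother}

\citet{buhlmann} analysed $L2$ boosting through its smoother matrix. \citet{curth} gave a recursion for the weights of boosted trees at test inputs and used their Euclidean norm to count effective parameters. \citet{vuwatson} use the spectrum of the smoother to compress ensembles. \citet{axil} derived the matrix-free backward operator on which we build. These works compute or use the weights of a given model.

For componentwise boosting in linear regression, \citet{freund} prove linear convergence and a bound of order $\sqrt{\lambda T}$ on the $\ell_1$ norm of the coefficients. Proposition~\ref{prop:sqrt} is the counterpart of that bound for instance weights, and Section~\ref{sec:greedy} uses the same style of convergence argument. What we add in that regime is a nearly matching lower bound for greedy stumps.

\subsection{Iterated projections and binary matrices}

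Projections onto finitely many affine subspaces of a Euclidean space, applied in any order, have bounded orbits. \citet{adw} proved this for hyperplanes and \citet{meshulam} in general. Combined with Lemma~\ref{lem:proj}, Meshulam's theorem already shows that amplification is bounded for each $N$. \citet{bauschke} extend the theorem to Hilbert spaces, with a constant defined by recursion on the number of subspaces. In our setting there are exponentially many subspaces, and that constant is at least doubly exponential in $N$. Proposition~\ref{prop:volume} gives a bound involving only the dimension and one Gram determinant. Such determinants are familiar from the inequality of \citet{meany} for products of linear projections and its block version \citep{patel}.

\citet{hastad} constructed threshold gates that need weights of size $(n/4)^{n/2}2^{-o(n)}$ when $n$ is a power of two. Extending his method, \citet{alonvu} proved that the largest absolute value $\chi_n$ of an entry in the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ satisfies
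\begin{equation}\label{eq:av}
\chi_n=n^{(1/2+o(1))n}.
\end{equation}
We use~(\ref{eq:av}) only in Corollary~\ref{cor:exponent}. Our lower bound in~(\ref{eq:main}) comes from a different construction, which exploits the order of the trees and does not produce a matrix inverse. One of its ingredients is classical: a vector can be turned with little loss of length by projecting it onto a chain of nearby lines (see, for example, \citealp{kopecka}).

Taken together, earlier work implies that the worst amplification is finite and at least $N^{(1/2+o(1))N}$. To our knowledge it gives no comparable upper bound, and neither side of~(\ref{eq:main}) was known to polynomial accuracy.

\section{The Amplification Factor}

Throughout, $N\ge2$ and $\lambda\in(0,1]$. Training is full-batch, with no leaf regularisation. We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for orthogonal projection onto $V$. The constants $c,C$ and all implied constants are positive and absolute; in particular they do not depend on $\lambda$. Appendix~\ref{app:example} works through a small case.

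For $L\subseteq\{1,\dots,N\}$, let $\one_L$ be its indicator vector and let $v(L)=\sum_{j\in L}v_j$. Put $u=\one/N$, let $H$ be the space of vectors with sum zero, and let $a_L=\one_L-|L|u\in H$. Then
\begin{equation}\label{eq:aL}
v(L)=\langle a_L,v\rangle\quad(v\in H),\qquad \|a_L\|^2=\frac{|L|(N-|L|)}{N}\le\min\{|L|,N/4\}.
\end{equation}

\subsection{Fixed structures}

A \emph{structure} is a sequence of $T$ partitions of the training instances into non-empty leaves. In partition $t$, one leaf $L_t$ is marked as receiving the query. Let $W_t$ be the leaf-averaging operator, that is, the orthogonal projection onto vectors constant on each leaf, and let $c_t=\one_{L_t}/|L_t|$. The residuals and the prediction are
\begin{equation}\label{eq:gbm}
r^{(0)}=y-\bar y\one,\qquad r^{(t)}=(I-\lambda W_t)r^{(t-1)},\qquad f_T(x)=\bar y+\lambda\sum_{t=1}^T\langle c_t,r^{(t-1)}\rangle .
\end{equation}
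All residuals lie in $H$. The AXIL vector $k$ is defined by $f_T(x)=\langle k,y\rangle$ for all $y$.

The structure is \emph{in-sample} if some instance belongs to every $L_t$. Let $\Lambda(N,T)$ be the maximum of $\|k\|_1$ over all structures, and $\Lin(N,T)$ the maximum over in-sample structures.

\subsection{The projection form}

Tree $t$ defines the affine subspace
\[
\mathcal A_t=\{p:W_tp=c_t\}=\{p: p(L_t)=1,\ p(L)=0\text{ for every other leaf }L\}.
\]
Since $W_tc_t=c_t$, the projection onto $\mathcal A_t$ is $p\mapsto p-W_tp+c_t$. Its relaxation is
\begin{equation}\label{eq:R}
R_tp=(1-\lambda)p+\lambda P_{\mathcal A_t}p=(I-\lambda W_t)p+\lambda c_t .
\end{equation}
The next lemma is the out-of-sample backward operator of \citet{axil}. Starting it from $u$ removes their final correction term.

\begin{lem}[Projection form]\label{lem:proj}
Each $R_t$ preserves the hyperplane $u+H$, and $k=R_1R_2\cdots R_Tu$.
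\end{lem}
\begin{proof}
The first claim holds because $\mathcal A_t\subseteq u+H$. Let $p_{T+1}=u$ and $p_t=R_tp_{t+1}$. Then
\begin{align*}
\langle p_t,r^{(t-1)}\rangle&=\langle p_{t+1},r^{(t)}\rangle+\lambda\langle c_t,r^{(t-1)}\rangle&&\text{[by (\ref{eq:gbm}) and (\ref{eq:R})]}\\
\langle p_1,r^{(0)}\rangle&=f_T(x)-\bar y&&\text{[sum over $t$; $\langle u,r^{(T)}\rangle=0$].}
\end{align*}
The entries of $p_1$ sum to one, so $\langle p_1,y\rangle=f_T(x)$ for every $y$.
\end{proof}

\section{An Unlimited Number of Trees}\label{sec:unlimited}

This section determines $\sup_T\Lin(N,T)$ and $\sup_T\Lambda(N,T)$. We first bound the orbits of relaxed projections. We then describe the operations that long sequences of stumps can carry out.

\subsection{The volume bound}

The \emph{volume} of a list of vectors is the square root of its Gram determinant.

\begin{prop}[Volume bound]\label{prop:volume}
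Let $\mathcal D$ be a set of unit vectors in an $n$-dimensional Euclidean space, such that every linearly independent subset has volume at least $\Delta>0$. Let $A_1,\dots,A_T$ be affine subspaces, each at distance at most one from the origin, whose normal spaces $U_1,\dots,U_T$ are spanned by subsets of $\mathcal D$. If $q_0=0$ and $q_t=(1-\lambda)q_{t-1}+\lambda P_{A_t}q_{t-1}$, then $\|q_T\|\le n/\Delta$.
\end{prop}
\begin{proof}
\emph{Reductions.} The projections are affine maps, so $q_T$ is a convex combination of the points obtained by applying subsequences of the unrelaxed projections to $0$. (This step appears in \citealp[Corollary~4.4]{bauschke}.) We may therefore take $\lambda=1$. By stopping at an iterate of largest norm, we may also assume that $\|q_s\|\le\|q_T\|$ for all $s$.

\emph{A chain of subspaces.} Let $V_s=U_s+\dots+U_T$, with $V_{T+1}=\{0\}$, and let $\xi_s=\|P_{V_s}q_T\|$. Step $t$ moves the iterate along $U_t$, so $q_T-q_s\in V_{s+1}$. In particular $\xi_1=\|q_T\|$. Also, $q_s$ and $q_T$ have the same component orthogonal to $V_{s+1}$. Together with $\|q_s\|\le\|q_T\|$, this gives
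\begin{equation}\label{eq:key}
\|P_{V_{s+1}}q_s\|\le\xi_{s+1}.
\end{equation}

\emph{One step along the chain.} If $V_s=V_{s+1}$ then $\xi_s=\xi_{s+1}$. Otherwise let $E=V_s\cap V_{s+1}^\perp$. Choose vectors in $\mathcal D\cap U_s$ whose projections form a basis of $E$, and let $\theta_s\in(0,1]$ be the volume of these projections. On the span of the chosen vectors, $P_E$ is a bijection onto $E$. Its singular values are at most one. Their product is $\theta_s$ divided by the volume of the chosen vectors, so it is at least $\theta_s$. Hence every singular value is at least $\theta_s$.

Write $P_Eq_s=P_Eq_T=\eta e$, where $\eta\ge0$ and $e\in E$ is a unit vector. By the previous paragraph, $U_s$ contains a unit vector $v=\sigma e+v'$ with $\sigma\ge\theta_s$, $v'\in V_{s+1}$ and $\|v'\|=\sqrt{1-\sigma^2}$. Since $q_s\in A_s$, we have $|\langle v,q_s\rangle|\le1$. Therefore
\begin{align*}
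\sigma\eta&\le1+\sqrt{1-\sigma^2}\,\xi_{s+1}&&\text{[by (\ref{eq:key})]}\\
\sigma^2\xi_s^2=\sigma^2\xi_{s+1}^2+\sigma^2\eta^2&\le(\xi_{s+1}+1)^2&&\text{[square and add].}
\end{align*}
Thus $\xi_s\le(\xi_{s+1}+1)/\theta_s$.

\emph{Conclusion.} At most $n$ indices have $V_s\ne V_{s+1}$, so $\xi_1\le n/\prod_s\theta_s$. By Gram--Schmidt orthogonalisation, $\prod_s\theta_s$ is the volume of all the chosen vectors together. They are linearly independent, so this volume is at least $\Delta$.
\end{proof}

\subsection{Operations available with stumps}

For the lower bounds we use the coordinate $q=p-e_1\in H$, where $e_1$ is the first standard basis vector. For a stump with leaves $L$ and $L^c$, the map~(\ref{eq:R}) becomes
\[
R_{L,\beta}\,q=q+\lambda\,\frac{\beta-q(L)}{\|a_L\|^2}\,a_L .
\]
Sending the query to the leaf of instance~1 gives $\beta=0$. If $1\notin L$, sending the query to $L$ gives $\beta=1$. We call these values of $\beta$ \emph{admissible}.

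Let $\mathcal S$ be the closure, among affine maps of $H$, of the set of finite compositions of admissible maps. It is closed under composition. By Lemma~\ref{lem:proj},
\begin{equation}\label{eq:limit}
e_1+F(u-e_1)\text{ is a limit of AXIL vectors of stump structures, for every }F\in\mathcal S .
\end{equation}

Let $\Pi$ be a partition of the instances into \emph{blocks}. A \emph{$\Pi$-set} is a union of blocks. Let $V_\Pi$ be the space of vectors in $H$ that are constant on blocks; it is spanned by the $a_L$ with $L$ a $\Pi$-set. Write $P_\Pi$ for the projection onto it. Define $\mathcal S_\Pi\subseteq\mathcal S$ in the same way as $\mathcal S$, using only the maps $R_{L,0}$ with $L$ a $\Pi$-set. Its members are linear, preserve $V_\Pi$, and fix every vector of $H$ orthogonal to $V_\Pi$.

The first operation is the classical convergence of cyclic projections.

\begin{lem}[Cycling]\label{lem:cycle}
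For any family $\mathcal F$ of $\Pi$-sets, $\mathcal S_\Pi$ contains the projection onto $Z=\{q\in H:q(L)=0\text{ for all }L\in\mathcal F\}$. In particular, it contains $I-P_\Pi$.
\end{lem}
\begin{proof}
Discard the empty set and the full set from $\mathcal F$, and let $G$ be the product of the $R_{L,0}$ over $L\in\mathcal F$. Each factor is self-adjoint. It fixes $q$ if $q(L)=0$ and strictly shortens $q$ otherwise. Hence $G$ fixes $Z$, preserves $H\cap Z^\perp$, and has norm below one there by compactness. So $G^j\to P_Z$.
\end{proof}

The second operation turns a vector into one whose entries have nearly equal magnitudes, with almost no loss of length. Call a partition \emph{balanced} if its block sizes take at most four values and the largest is at most four times the smallest.

\begin{lem}[Spreading]\label{lem:spread}
There are absolute constants $C_0$ and $m_0\ge4C_0$, with $m_0$ an integer, for which the following holds. Let $\Pi$ be balanced with $m\ge m_0$ blocks, and let $B_0$ be one of them. Let $v\in V_\Pi$ be a unit vector within distance $2/\sqrt m$ of some $v'\in V_\Pi$ that vanishes on at least $m/3$ blocks. Then there are disjoint $\Pi$-sets $S_+,S_-$, avoiding $B_0$ and of common size $n\ge(1-C_0/m)N/2$, and a map $M\in\mathcal S_\Pi$, such that
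\[
\|Mv-z\|\le \frac{C_0}{m},\qquad\text{where } z=\frac{\one_{S_+}-\one_{S_-}}{\sqrt{2n}} .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

The third operation increases length. Call $v\in V_\Pi$ \emph{writable on $\Pi$} if the map $q\mapsto q-P_\Pi q+v$ belongs to $\mathcal S$. This map overwrites the $V_\Pi$-component with $v$ and changes nothing else. By Lemma~\ref{lem:cycle}, the zero vector is writable. By composition, if $v$ is writable and $M\in\mathcal S_\Pi$, then $Mv$ is writable.

Suppose that $\Pi'$ arises from $\Pi$ by splitting a block $B$ into $B'$ and $B''$. Then $V_{\Pi'}$ is the orthogonal sum of $V_\Pi$ and the line through the unit vector
\begin{equation}\label{eq:haar}
h=d\left(\frac{\one_{B'}}{|B'|}-\frac{\one_{B''}}{|B''|}\right),\qquad d=\sqrt{\frac{|B'||B''|}{|B|}} .
\end{equation}

\begin{lem}[Lifting]\label{lem:lift}
Let $v$ be writable on $\Pi$. Let $L$ be the union of $B'$ with a $\Pi$-set avoiding $B$, and let $\beta$ be admissible for $L$. Then $sh$ is writable on $\Pi'$, where $s=(\beta-v(L))/d$.
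\end{lem}
\begin{proof}
Let $F$ be the map that writes $v$. For $q\in H$ we have $Fq=q^\perp+\sigma h+v$, where $q^\perp=q-P_{\Pi'}q$ and $\sigma=\langle q,h\rangle$. Note that $a_L\in V_{\Pi'}$ and $\langle a_L,h\rangle=d$. Hence $FR_{L,\beta}$ maps $q^\perp+\sigma h+v$ to $q^\perp+\sigma'h+v$, where
\[
\sigma'=\sigma+\lambda\,\frac{\beta-v(L)-\sigma d}{\|a_L\|^2}\,d=\sigma+\kappa(s-\sigma),\qquad\kappa=\frac{\lambda d^2}{\|a_L\|^2}\in(0,1].
\]
So $(FR_{L,\beta})^jF$ converges to the map $q\mapsto q^\perp+sh+v$. Applying $I-P_\Pi$ afterwards removes $v$.
\end{proof}

\subsection{In-sample predictions}

\begin{thm}[In-sample amplification]\label{thm:in}
For every $N\ge2$ and $\lambda\in(0,1]$,
\[
1+\sqrt N-\frac{C}{\sqrt N}\le\sup_T\Lin(N,T)\le1+\sqrt{N-1}.
\]
The lower bound holds with stumps.
\end{thm}
\begin{proof}
\emph{Upper bound.} If instance $i$ belongs to every $L_t$, then $e_i\in\mathcal A_t$ for every $t$. Each $R_t$ is non-expansive and fixes $e_i$, so $\|k-e_i\|\le\|u-e_i\|=\sqrt{1-1/N}$. By Cauchy--Schwarz, $\|k-e_i\|_1\le\sqrt{N-1}$.

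\emph{Lower bound.} By enlarging $C$ we may assume that $N$ is large. Let $\Pi$ consist of singletons, and take $B_0=\{1\}$ and $v=(u-e_1)/\|u-e_1\|$. Choose a set $J$ of $\lceil N/2\rceil$ instances with $1\notin J$, and let $v'=\one_J/|J|-e_1$. Then $v'$ vanishes on at least $N/3$ instances, and
\[
\|v-(u-e_1)\|\le\frac1N,\qquad\|v'-(u-e_1)\|^2=\frac1{|J|}-\frac1N\le\frac1N .
\]
Lemma~\ref{lem:spread} therefore applies with $m=N$, and gives $\|M(u-e_1)-z\|\le(C_0+1)/N$. Since $z_1=0$,
\[
\|e_1+M(u-e_1)\|_1\ge1+\sqrt{2n}-\frac{C_0+1}{\sqrt N}\ge1+\sqrt N-\frac{2C_0+1}{\sqrt N}.
\]
Now apply~(\ref{eq:limit}). Only maps with $\beta=0$ were used, so the structures are in-sample.
\end{proof}

\subsection{Out-of-sample predictions}

At a new instance, spreading and lifting can be alternated. Spreading gives a unit vector a sum close to $\sqrt N/2$ over a suitable set, which is the most that~(\ref{eq:aL}) allows. Lifting converts that sum into length in a new direction. Each repetition uses up one dimension.

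\begin{thm}[Out-of-sample amplification]\label{thm:out}
For every $N\ge2$ and $\lambda\in(0,1]$,
\[
N^{-C}\left(\frac N4\right)^{N/2}\le\sup_T\Lambda(N,T)\le2N^{3/2}\left(\frac N4\right)^{N/2}.
\]
The lower bound holds with stumps.
\end{thm}
\begin{proof}
\emph{Upper bound.} Work in $H$, and let $\mathcal D$ consist of the vectors $a_L/\|a_L\|$ for non-empty proper subsets $L$. The subspace $\mathcal A_t-u$ contains $c_t-u$, whose norm is below one. Its normal space in $H$ is spanned by the $a_L$ for the leaves $L$ of tree $t$.

If $a_{J_1},\dots,a_{J_{N-1}}$ is a basis of $H$, then
\[
\sqrt N\,\operatorname{vol}(a_{J_1},\dots,a_{J_{N-1}})=\bigl|\det(\one,\one_{J_1},\dots,\one_{J_{N-1}})\bigr|\ge1,
\]
because the determinant is a non-zero integer. Every independent subset of $\mathcal D$ extends to a basis within $\mathcal D$, and adding a unit vector cannot increase volume. By~(\ref{eq:aL}) we may thus take $\Delta=N^{-1/2}(N/4)^{-(N-1)/2}$. Lemma~\ref{lem:proj} and Proposition~\ref{prop:volume}, with the trees in reverse order, give $\|k-u\|\le2(N-1)(N/4)^{N/2}$. Hence
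\[
\|k\|_1\le1+2\sqrt N(N-1)(N/4)^{N/2}\le2N^{3/2}(N/4)^{N/2}.
\]

\emph{Lower bound: the partitions.} Since $\|k\|_1\ge1$ always, we may assume $N>m_0$ by enlarging $C$. Start from a single block and proceed in rounds. In each round, take the blocks of size at least two that were present at its start. Split them one at a time into two parts whose sizes differ by at most one. This produces partitions $\Pi_1,\dots,\Pi_N$, where $\Pi_m$ has $m$ blocks.

Suppose that a round starts with sizes in $\{b,b+1\}$. If $b\ge2$, all sizes during the round lie in $\{b,b+1,\lfloor b/2\rfloor,\lfloor b/2\rfloor+1\}$, and at its end they lie in $\{\lfloor b/2\rfloor,\lfloor b/2\rfloor+1\}$. If $b=1$, they lie in $\{1,2\}$. So every $\Pi_m$ is balanced.

Let $B_m=B_m'\cup B_m''$ be the block of $\Pi_m$ that is split next, labelled so that $1\notin B_m'$. Define $h_m$ and $d_m$ by~(\ref{eq:haar}). This split multiplies the product of all block sizes by $d_m^2$. The blocks of $\Pi_N$ are singletons, so
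\begin{equation}\label{eq:telescope}
\prod_{m=m_0}^{N-1}d_m^2=\prod_{B\in\Pi_{m_0}}|B|^{-1}\le1 .
\end{equation}

\emph{Lower bound: the induction.} For $m_0\le m\le N-1$ we find $s_m$ such that $s_mh_m$ is writable on $\Pi_{m+1}$. Lemma~\ref{lem:lift} with $v=0$, $L=B'_{m_0}$ and $\beta=1$ gives $s_{m_0}=1/d_{m_0}$.

Let $m>m_0$. The unit vector $h_{m-1}$ vanishes on all but two blocks of $\Pi_m$. Apply Lemma~\ref{lem:spread} to it with $B_0=B_m$, and put $L=S_+\cup B_m'$. Then
\begin{align*}
(Mh_{m-1})(L)&\ge z(L)-\|a_L\|\,C_0/m&&\text{[Cauchy--Schwarz]}\\
&\ge(1-2C_0/m)\sqrt N/2&&\text{[$z(L)=\sqrt{n/2}$, and (\ref{eq:aL})].}
\end{align*}
The vector $s_{m-1}Mh_{m-1}$ is writable on $\Pi_m$. Lemma~\ref{lem:lift} with $\beta=0$ yields $s_m$ with
\[
|s_m|\ge|s_{m-1}|\left(1-\frac{2C_0}m\right)\frac{\sqrt N}{2d_m}.
\]
Multiply these inequalities, using~(\ref{eq:telescope}) and $1-\tau\ge e^{-2\tau}$ for $0\le\tau\le1/2$. This gives
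\[
|s_{N-1}|\ge N^{-4C_0}\,(N/4)^{(N-1-m_0)/2}.
\]
Since $V_{\Pi_N}=H$, the constant map with value $s_{N-1}h_{N-1}$ lies in $\mathcal S$. By~(\ref{eq:limit}), $\sup_T\Lambda(N,T)\ge\max\{1,|s_{N-1}|-1\}\ge|s_{N-1}|/2$.
\end{proof}

\section{A Fixed Number of Trees}

The constructions above place no limit on $T$. When $T$ is given, two further bounds apply. The first does not involve $N$.

\begin{thm}[Exact bound in the number of trees]\label{thm:T}
For every $T\ge1$ and $\lambda\in(0,1]$,
\[
\sup_N\Lambda(N,T)=\sup_N\Lin(N,T)=(1+\lambda)^T+(1-\lambda)^T-1 .
\]
Trees with three leaves suffice.
\end{thm}
\begin{proof}
\emph{Upper bound.} Let $y\in[-1,1]^N$ and put $b_t^\pm=(1+\lambda)^t\mp\bar y(1-\lambda)^t$. These numbers satisfy $b_t^\pm=b_{t-1}^\pm+\lambda b_{t-1}^\mp$. The entries of $r^{(0)}$ lie in $[-b_0^-,b_0^+]$. Each step subtracts $\lambda$ times an average of residuals, so by induction the entries of $r^{(t)}$ lie in $[-b_t^-,b_t^+]$. Hence
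\[
f_T(x)\le\bar y+\lambda\sum_{t=1}^Tb_{t-1}^+=\bar y+b_T^--b_0^-=b_T^--1\le(1+\lambda)^T+(1-\lambda)^T-1 .
\]
Now use~(\ref{eq:amp}).

\emph{Lower bound.} Let $N=n^{T+1}$ with $n\ge3$. Choose disjoint sets $D_0^+,D_0^-$ and nested subsets $D_0^\pm\supset\dots\supset D_T^\pm$ with $|D_t^\pm|=n^{T-t}$. Let $y=-1$ on $D_0^-$ and $y=1$ elsewhere. Give tree $t$ the leaves
\[
D_t^+\cup(D_{t-1}^-\setminus D_t^-),\qquad D_t^-\cup(D_{t-1}^+\setminus D_t^+),
\]
and a third leaf holding all other instances. The set $D_t^\pm$ makes up a fraction $1/n$ of its leaf. Let $n\to\infty$, so that $\bar y\to1$. By induction on $t$, the residual $r^{(t)}$ is constant on $D_t^\pm$, and its value there tends to $\pm b_t^\pm$ evaluated at $\bar y=1$. The fitted value of the single instance in $D_T^-$ therefore tends to $-1+b_T^-$.
\end{proof}

For $T=100$ and $\lambda=0.1$, the settings used by \citet{axil}, this supremum is about $13{,}780$. The second bound grows more slowly in $T$. It can be evaluated for a given query in $O(T)$ time from the sizes of the query's leaves.

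\begin{prop}[Leaf-size bound]\label{prop:sqrt}
Every structure satisfies
\[
\|k\|_1^2\le N\|k\|^2\le1+\frac{\lambda}{2-\lambda}\sum_{t=1}^T\frac N{|L_t|}.
\]
In particular, $\Lambda(N,T)\le\sqrt{1+\lambda TN}$.
\end{prop}
\begin{proof}
Let $w=W_tp$. Then $R_tp$ is the orthogonal sum of $p-w$ and $(1-\lambda)w+\lambda c_t$. Completing the square,
\[
\|R_tp\|^2-\|p\|^2=\frac{\lambda}{2-\lambda}\|c_t\|^2-\lambda(2-\lambda)\Bigl\|w-\frac{1-\lambda}{2-\lambda}c_t\Bigr\|^2 .
\]
Drop the last term and apply Lemma~\ref{lem:proj}, with $\|u\|^2=1/N$ and $\|c_t\|^2=1/|L_t|$.
\end{proof}

\section{Greedy Training}\label{sec:greedy}

So far the trees have been prescribed. We now let the algorithm choose them, and evaluate the prediction on the same targets that were used for training.

Suppose the features are binary. Splitting on a feature with support $S$ gives $\|Wr\|=|r(S)|/\|a_S\|$ for $r\in H$. A \emph{greedy stump} maximises this quantity, with ties broken arbitrarily. Write $g$ for the maximum at the current residual $r$. By~(\ref{eq:aL}),
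\begin{equation}\label{eq:gain}
|r(S)|\le g\sqrt{|S|}\quad\text{for the support $S$ of every feature.}
\end{equation}
A greedy step lowers $\|r\|^2$ by $\lambda(2-\lambda)g^2\ge\lambda g^2$. Therefore
\begin{equation}\label{eq:rate}
\|r\|^2\le Qg^2\text{ at every step}\quad\Longrightarrow\quad\|r^{(T)}\|^2\le e^{-\lambda T/Q}\|r^{(0)}\|^2 .
\end{equation}

\subsection{A nearly matching training set}

We use a chain of features whose coefficients must double at each link. This is a standard way to make a binary matrix ill-conditioned (compare \citealp{graham}). We also let the number of instances fall by a factor of four at each link, which supplies the factor $\sqrt N$ in the result.

\begin{thm}[Greedy stumps]\label{thm:greedy}
Let $N$ be sufficiently large and let $C\log^4N\le\lambda T\le2^{N/5}$. There is a training set with $N$ instances, $O(\log(\lambda TN))$ binary features and targets in $\{0,1\}$, and a binary query $x$, for which $T$ greedy stumps give
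\[
|f_T(x)|\ge\frac{c\sqrt{\lambda TN}}{\log^2(\lambda TN)} .
\]
\end{thm}
\begin{proof}
Let $m$ be the largest integer with $96m^44^m\le\lambda TN$. For large $C$ and $N$, the hypotheses give $4^m\ge N$ and $2\le m\le N/8$. Since $m$ is maximal and $m\le\log_4(\lambda TN)$, it suffices to show that $|f_T(x)|\ge2^{m-1}$.

\emph{The training set.} For $1\le j\le m$, take two groups of instances $G_j,G_j'$, each of size $n_j=\lceil N4^{-j-1}\rceil$. Then $N/4\le4^jn_j\le4^m$. These groups hold at most $N/6+2m<N/2$ instances. Let $Z$ be the group of all remaining instances, and put $G_{m+1}=G'_{m+1}=\emptyset$.

There are $2m$ features. Feature $\phi_j$ is the indicator of $G_j\cup G_{j+1}\cup G_{j+1}'$, and feature $\phi_j'$ is the indicator of $G_j'\cup G_{j+1}\cup G_{j+1}'$. The target is one on $G_1\cup G_1'$ and zero elsewhere. The query has $\phi_m=\phi_m'=1$ and all other features zero.

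\emph{The residual is small.} Residuals are constant on groups. Let $\rho_j=\max\{|r(G_j)|,|r(G_j')|\}$. By~(\ref{eq:gain}), $\rho_j\le g\sqrt{3n_j}+2\rho_{j+1}$, with $\rho_{m+1}=0$. Multiplying by $2^j$ and iterating gives $2^j\rho_j\le\sqrt3\,gm2^m$. Since $r$ sums to zero, $|r(Z)|\le2\sum_j\rho_j\le2\sqrt3\,gm2^m$. Thus
\[
\|r\|^2\le2\sum_{j=1}^m\frac{\rho_j^2}{n_j}+\frac{r(Z)^2}{|Z|}\le(24m^3+24m^2)\frac{4^mg^2}{N}\le\frac{48m^34^m}{N}\,g^2 .
\]
We have $\|r^{(0)}\|^2\le N/4$, so~(\ref{eq:rate}) and the choice of $m$ give $\|r^{(T)}\|^2\le e^{-2m}N/4$.

\emph{The prediction is large.} Let $w$ be constant on groups, with
\[
w(G_j)=w(G_j')=(-2)^{m-j},\qquad w(Z)=\frac{1+2(-2)^m}{3}.
\]
The entries of $w$ sum to one. Its inner product with $\phi_j$ or $\phi_j'$ is zero for $j<m$ and one for $j=m$, which are the query's feature values. An ensemble of stumps on binary features is an affine function of those features. Hence $f_T(x)=\langle w,y-r^{(T)}\rangle$. Now $|\langle w,y\rangle|=2^m$, and
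\[
\|w\|^2\le2\sum_{j=1}^m\frac{4^{m-j}}{n_j}+\frac{4^m}{|Z|}\le\frac{10m4^m}{N}.
\]
So $|\langle w,r^{(T)}\rangle|\le2^{m-1}\sqrt{10m}\,e^{-m}\le2^{m-1}$, and $|f_T(x)|\ge2^{m-1}$.
\end{proof}

Let $\Gamma(N,T)$ be the supremum of $|f_T(x)|$ for $T$ greedy stumps, over all queries and all training sets with $N$ instances, binary features and targets in $[-1,1]$. By~(\ref{eq:amp}), $\Gamma\le\Lambda$. On a logarithmic scale the two agree.

\begin{cor}[The extrapolation exponent]\label{cor:exponent}
As $N\to\infty$, uniformly over $\lambda\in(0,1]$ and $T$ with $\lambda T\ge C\log^4N$, both $\Gamma(N,T)$ and $\Lambda(N,T)$ equal $\min\{\lambda TN,N^N\}^{1/2+o(1)}$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

\subsection{Summary and scope}

\begin{table}[ht]
\centering\small
\caption{Worst-case amplification of full-batch squared-error GBMs\label{tab:summary}}
\begin{tabular}{llll}
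\toprule
\textbf{Regime}&\textbf{Worst case}&\textbf{Lower bound uses}&\textbf{Reference}\\
\midrule
Any $T$, in-sample&$\sqrt N+1+O(N^{-1/2})$&Prescribed stumps&Thm.~\ref{thm:in}\\
Any $T$, any query&$(N/4)^{N/2+O(1)}$&Prescribed stumps&Thm.~\ref{thm:out}\\
Any $N$&$(1+\lambda)^T+(1-\lambda)^T-1$&Prescribed trees&Thm.~\ref{thm:T}\\
$C\log^4N\le\lambda T\le2^{N/5}$&$\sqrt{\lambda TN}$, up to $\log^2(\lambda TN)$&Greedy stumps&Thm.~\ref{thm:greedy}\\
$\lambda T\ge C\log^4N$&$\min\{\lambda TN,N^N\}^{1/2+o(1)}$&Greedy stumps&Cor.~\ref{cor:exponent}\\
\bottomrule
\end{tabular}
\end{table}

Every upper bound in Table~\ref{tab:summary} applies however the trees were chosen. The first three lower bounds prescribe the trees. Prescribed stumps can occur under column subsampling: if each distinct stump has its own binary feature and one feature is drawn per tree, any given sequence has positive probability. We have not shown that deterministic greedy training attains those three bounds to the same precision. All the results concern worst cases, and make no claim about typical datasets.

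\section{Conclusion}

AXIL weights always sum to one, but they can be very far from the weights of an average. Their worst-case $\ell_1$ norm is about $\sqrt N$ at a training instance and $(N/4)^{N/2+O(1)}$ at a new one. The gap arises because the constraints that the trees impose on the weights always have a common solution of unit length in the first case, and may have no common solution in the second. A smaller learning rate changes neither estimate. Limiting $\lambda T$ does control the norm, and for greedy stumps the resulting bound $\sqrt{1+\lambda TN}$ is nearly tight over a wide range.

Two questions remain open. Our constructions let the number of features grow, and the worst case for a fixed number of numerical features is unknown. It is also unknown whether greedy training can produce growth exponential in $\lambda T$, as prescribed trees do in Theorem~\ref{thm:T}.

\appendix

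\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

A vector $w\in V_\Pi$ is determined by its block sums $w(B)$. These may be any real numbers with total zero, and $\|w\|^2=\sum_Bw(B)^2/|B|$.

Call a non-zero $w\in V_\Pi$ \emph{rigid} if the only vectors in $V_\Pi$ that sum to zero on every $\Pi$-set where $w$ does are the multiples of $w$. If $w$ is rigid, Lemma~\ref{lem:cycle} gives a map in $\mathcal S_\Pi$ that acts on $V_\Pi$ as the projection onto the line through $w$. We first show that a vector with many repeated block sums is close to a rigid vector. We then project along a chain of rigid lines.

\begin{lem}[Rounding]\label{lem:round}
Let $\mu\ge2$ be an integer and let $\alpha>0$. Suppose that $w\in V_\Pi$ has sum $\alpha$ on each of $2\mu$ blocks and sum $-\alpha$ on each of $2\mu$ others, and that $|w(B)|\le\mu\alpha$ for every block. Then there is a rigid $w'$ with $|w'(B)-w(B)|\le\alpha/\mu$ for every block.
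\end{lem}
\begin{proof}
Rescale so that $\alpha=\mu$, and call the $4\mu$ specified blocks \emph{coins}. Change the sums of half the positive coins to $\mu-1$, and those of half the negative coins to $-(\mu-1)$. There are now $\mu$ coins of each of the values $\pm\mu$ and $\pm(\mu-1)$. The other block sums have total zero, so we can round each up or down to an integer while keeping that total. This defines $w'$. Its block sums are integers in $[-\mu^2,\mu^2]$.

Let $v\in V_\Pi$ sum to zero on every $\Pi$-set where $w'$ does. Considering pairs of opposite coins shows that $v$ has sums $\pm\sigma$ on the coins of value $\pm\mu$, and sums $\pm\sigma'$ on the coins of value $\pm(\mu-1)$, for some $\sigma,\sigma'$. Taking $\mu-1$ coins of value $\mu$ with $\mu$ coins of value $-(\mu-1)$ gives $(\mu-1)\sigma=\mu\sigma'$. So $v=(\sigma/\mu)w'$ on all coins.

Every integer in $[0,\mu^2]$ can be written as
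\[
i\mu-j=(i-j)\mu+j(\mu-1),\qquad0\le i\le\mu,\quad0\le j<\mu .
\]
Since $|i-j|\le\mu$, it is the total value of a set of coins. By symmetry, so is its negative. Any other block $B$ can therefore be completed by coins to a set on which $w'$ sums to zero. This forces $v(B)=(\sigma/\mu)w'(B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We take $m_0$ large enough for the estimates below. All block sizes lie in $[N/(4m),4N/m]$, and $1/2\le\|v'\|\le2$.

\emph{The target vector.} Let $\mu=\lfloor m/50\rfloor$. Among the blocks other than $B_0$ on which $v'$ vanishes, at least $(m/3-1)/4\ge4\mu$ have a common size $b$. Choose $4\mu$ of them as coins, and put half in $S_+$ and half in $S_-$. Pair the remaining blocks other than $B_0$ by size, as far as possible, and put one block of each pair in each set. At most five blocks are left out, counting $B_0$. So $|S_+|=|S_-|=n$ with $2n\ge(1-20/m)N$.

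\emph{A path to the target.} For $0\le\tau\le1$, let $w_\tau=(1-\tau)v'+\tau z$, so that $\|w_\tau\|\le2$. The triangle inequality gives $\|w_\tau\|\ge(1-3\tau)/2$. The coins alone give $\|w_\tau\|^2\ge\tau^2\cdot4\mu b/(2n)\ge\tau^2\mu/m$. Hence $\|w_\tau\|\ge c$ along the whole path.

\emph{Rounding the path.} On the coins, $w_\tau$ has sums $\pm\alpha_\tau$, where $\alpha_\tau=\tau b/\sqrt{2n}$. Thus $\mu\alpha_\tau\ge c\tau\sqrt N$ and $\alpha_\tau=O(\sqrt N/m)$. Every block satisfies $|w_\tau(B)|\le\sqrt{|B|}\,\|w_\tau\|\le4\sqrt{N/m}$. So Lemma~\ref{lem:round} applies for all $\tau\ge\tau_0:=C_1/\sqrt m$, where $C_1$ is an absolute constant and $\tau_0<1$. It gives rigid vectors $w'_\tau$ with
\[
\|w_\tau'-w_\tau\|^2\le m\left(\frac{\alpha_\tau}{\mu}\right)^2\frac{4m}N=O(m^{-2}).
\]

\emph{Projecting along the path.} Let $\tau_0<\tau_1<\dots<\tau_m=1$ be equally spaced, and let $v_j=w'_{\tau_j}/\|w'_{\tau_j}\|$. Normalisation is Lipschitz on vectors whose norm is bounded below, so
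\[
\|v-v_0\|=O(m^{-1/2}),\qquad\|v_j-v_{j-1}\|=O(m^{-1}),\qquad\|v_m-z\|=O(m^{-1}).
\]
Let $M\in\mathcal S_\Pi$ project $V_\Pi$ onto the lines through $v_0,v_1,\dots,v_m$ in turn. Two unit vectors at distance $\delta$ have inner product $1-\delta^2/2$. Therefore
\[
Mv=\langle v,v_0\rangle\Bigl(\prod_{j=1}^m\langle v_{j-1},v_j\rangle\Bigr)v_m=\bigl(1-O(m^{-1})\bigr)\bigl(1-O(m^{-2})\bigr)^m\,v_m ,
\]
and $\|Mv-z\|=O(1/m)$. Choose $C_0\ge20$ to cover the implied constant, then enlarge $m_0$ so that $m_0\ge4C_0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exponent}}\label{app:exponent}

Theorem~\ref{thm:out} and Proposition~\ref{prop:sqrt} give the upper bound on $\Lambda$. Theorem~\ref{thm:greedy} gives the lower bound on $\Gamma$ when $\lambda T\le2^{N/5}$. It remains to bound $\Gamma$ from below when $\lambda T>2^{N/5}$.

Let $n$ be the largest integer below $N$ with $8n^6\chi_n^2\le\lambda T$. Then $n\to\infty$ as $N\to\infty$. Take an invertible binary $n\times n$ matrix $X$ with $|(X^{-1})_{ij}|=\chi_n$. Use its rows as the feature vectors of the first $n$ instances, and give the other instances the zero feature vector. Let $y=e_j$, and let the query have feature $i$ equal to one and all other features zero.

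Let $r'$ be the first $n$ entries of a residual $r$. By~(\ref{eq:gain}), the entries of $X^\top r'$ have absolute value at most $g\sqrt n$. So $\|r'\|_1\le n^{5/2}\chi_ng$. The other entries of $r$ are equal, and $r$ sums to zero, so $\|r\|\le2\|r'\|_1$. Applying~(\ref{eq:rate}) with $Q=4n^5\chi_n^2$ and $\|r^{(0)}\|\le1$ gives $\|r^{(T)}\|\le e^{-n}$.

Let $w$ agree with row $i$ of $X^{-1}$ on the first $n$ instances. Choose $w_{n+1}$ to make the total one, and set any further entries to zero. The $w$-weighted sum of the feature vectors is the query, so $f_T(x)=\langle w,y-r^{(T)}\rangle$ as in Theorem~\ref{thm:greedy}. Since $|\langle w,y\rangle|=\chi_n$ and $\|w\|\le3n\chi_n$,
\[
|f_T(x)|\ge\chi_n(1-3ne^{-n})\ge\chi_n/2\qquad(n\ge3).
\]
If $n=N-1$, this is $(N^N)^{1/2+o(1)}$ by~(\ref{eq:av}). Otherwise, maximality of $n$ and~(\ref{eq:av}) give $\lambda T<8(n+1)^6\chi_{n+1}^2=\chi_n^{2+o(1)}$. Since $N\le5\log_2(\lambda T)$, it follows that $\chi_n\ge(\lambda TN)^{1/2-o(1)}$. \qed

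\section{Worked example ($N=3$, $T=2$, $\lambda=1$)}\label{app:example}

\paragraph{Setup.} Take feature vectors $(1,0)$, $(0,1)$ and $(0,0)$, targets $y=(1,1,0)$, and the query $(1,1)$. Tree~1 splits on the first feature, so $L_1=\{1\}$. Tree~2 splits on the second, so $L_2=\{2\}$. Both choices are greedy.

\paragraph{Projection form.} Starting from $u=(\frac13,\frac13,\frac13)$,
\[
R_2u=(0,1,0),\qquad k=R_1R_2u=(1,\tfrac12,-\tfrac12).
\]
So $\|k\|_1=2$ and $f_2(x)=\frac32$, which exceeds every target.

\paragraph{Direct check.} The initial prediction is $\frac23$. Tree~1 adds $\frac13$ at the query and leaves the residual $(0,\frac12,-\frac12)$. Tree~2 adds $\frac12$, for a total of $\frac32$. If the two stumps keep alternating, $k$ tends to the common point $(1,1,-1)$ of $\mathcal A_1$ and $\mathcal A_2$. Its $\ell_1$ norm is $3$, already above the in-sample limit $1+\sqrt2$ of Theorem~\ref{thm:in}.

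\end{document}
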